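# The Limits of Adaptive Compressed Sensing of Cartoon Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averbuch, Dekel, and Deutsch proposed acquiring an image by adaptively sampling its wavelet coefficients with a micromirror array, and left open the influence of the accuracy of the device. We determine how far adaptive sampling can be improved on their cartoon model, for two known positive gray levels and a $C^2$ edge whose global radius of curvature is bounded below. We consider deterministic algorithms with masks of unrestricted resolution, count only measurements, and use the worst-case $L_1$ error. With exact readings, the optimal error from $n$ adaptive masks is of order $4^{-n}$, against $n^{-2}$ without adaptivity. If each reading may have a small adversarial absolute error $\delta$ and relative error $\eta$, and $n\ge\delta^{-3}$, the optimal adaptive error is of order $\delta+(\delta^2/\log n)^{2/5}+(\delta\eta/\log n)^{2/3}$. The optimal nonadaptive error is obtained by replacing $\eta$ with $\eta^{1/5}$. For suitable $\delta$ and $\eta$ that are powers of $\varepsilon$, error $\varepsilon$ takes $O(\varepsilon^{-1/2})$ adaptive masks but $\exp(\Theta(\varepsilon^{-1/5}))$ nonadaptive ones. Direct sampling of compactly supported wavelets cannot go below order $\delta^{2/3}+\sqrt{\delta\eta}$ with any number of measurements.

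**Key words.** compressed sensing, adaptive sampling, cartoon images, bounded noise, lower bounds

**AMS subject classifications.** 41A46, 65T60, 65Y20, 68U10

## 1. Introduction

Compressed sensing reconstructs a signal from a small number of linear measurements. In the single-pixel camera [7], a *digital micromirror device* (DMD) displays a mask $g$, with $0\le g\le1$, and a photodiode reports the inner product of $g$ with the image. Since the device is programmable, each mask may depend on the earlier readings.

Averbuch, Dekel, and Deutsch [3] used this feedback in their *adaptive compressed sampling* (ACS) method, which measures wavelet coefficients directly, from coarse scales to fine ones. For a two-valued image with a $C^2$ edge, they proved that all nonzero Haar coefficients beyond some scale can be acquired at a cost proportional to their number [3, Theorem 3.1]. After $n$ measurements, the truncated expansion has error of order $1/n$. Their work raises two questions:

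1. *The value of adaptivity.* The simulations in [3] favor ACS over nonadaptive methods. How large can the advantage be when both sides use the best possible masks?
2. *The accuracy of the device.* The analysis in [3] assumes exact readings, and sections 2.2 and 6 there leave the effect of DMD accuracy open. What remains of the advantage when the readings are inexact?

Much of the existing theory suggests a moderate answer. On convex symmetric classes, deterministic adaptivity improves the error of exact linear measurements by at most a factor of two [19]. For sparse vectors, the gains studied in [2], [11] concern logarithmic factors. For boundaries observed through noisy point samples, adaptivity improves a polynomial rate [5].

For *nonlinear* measurements the situation is different. Krieg, Novak, and Ullrich [16] approximate a vector in $\mathbb R^m$ from $\lceil\log_2m\rceil+1$ adaptive continuous functionals. Ullrich [20] proved that this is optimal up to one measurement, and noisy versions are treated in [8], [15]. Those algorithms use functionals that a DMD cannot display. Bounded masks with an absolute error correspond to the statistical queries of Kearns [13], which were applied to manifold estimation in [1]. Superpolynomial adaptivity gaps for such queries are known in high-dimensional learning problems [6], [12].

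In this work we answer both questions for the cartoon class of section 2.1. Algorithms are deterministic, and each reading has absolute error at most $\delta$ plus relative error at most $\eta$, both small.

1. *Exact readings.* The optimal adaptive error is of order $4^{-n}$, and binary masks attain it (Theorem 3.1). Thus the exponential gain of [16] already occurs for linear measurements of planar images.
2. *Inexact readings.* For $n\ge\delta^{-3}$ we find the optimal adaptive and nonadaptive errors up to constant factors (Corollary 4.2). When the two kinds of error act together, polynomially many adaptive masks can do the work of $\exp(c\varepsilon^{-1/5})$ nonadaptive ones, and the exponent $1/5$ is optimal (Corollary 4.3).
3. *Direct sampling.* Compactly supported wavelet masks have an error floor of order at least $\delta^{2/3}+\sqrt{\delta\eta}$, which the Haar system attains (Theorem 5.1). As $\delta,\eta\to0$, even nonadaptive masks go below this floor.

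To our knowledge, these bounds are new. The nonadaptive rate for exact readings is elementary and is included for comparison.

The paper is organized as follows. Section 2 describes the model and the local geometry of edges. Section 3 treats exact and nearly exact readings, section 4 treats limited accuracy, and section 5 treats direct sampling from dictionaries.

## 2. Sampling cartoon images with masks

**2.1. The model.** Let $D=[-2,2]^2$. The *global radius of curvature* $\rho_G(\gamma)$ of a curve is the infimum of the radii of the circles through three of its points [9]. Fix $0<\rho\le\rho_0$, where $\rho_0$ is the absolute constant of section 2.3. The class $\mathcal F$ consists of the images
$$f=1+\mathbf 1_\Omega ,$$
where $\Omega$ is the interior of a simple closed $C^2$ curve $\gamma\subset D$ with $\rho_G(\gamma)\ge\rho$ and $\operatorname{dist}(\gamma,\partial D)\ge\rho$. We write $\|\cdot\|$ for the $L_1(D)$ norm. The distance between two such images is also their squared $L_2$ distance.

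A *mask* is a measurable function $g:D\to[0,1]$. A reading $Y$ of $g$ is *admissible* for $f$ if
$$|Y-\langle f,g\rangle|\le\delta+\eta\langle f,g\rangle. \tag{2.1}$$
The error of an algorithm is the supremum of $\|f-\text{output}\|$ over all $f\in\mathcal F$ and all admissible readings. Let $N^{\rm ad}(\varepsilon)$ and $N^{\rm non}(\varepsilon)$ be the least numbers of adaptive and nonadaptive masks that guarantee error at most $\varepsilon$. Our upper bounds use only binary masks.

Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\rho$. The word "small" means below a threshold that depends only on $\rho$.

We say that $g$ *separates* $f$ and $\tilde f$ if
$$|\langle f-\tilde f,g\rangle|>2\delta+4\eta\|g\|. \tag{2.2}$$
Since $\|g\|\le\langle f,g\rangle\le2\|g\|$, no reading is then admissible for both images. Each of our algorithms outputs an arbitrary image in $\mathcal F$ that is consistent with its readings.

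**2.2. Local description of edges.**

**Lemma 2.1.** *There are constants $r,\varepsilon_1,q>0$ with the following property. For each $f_*\in\mathcal F$ there are at most $q$ squares in $D$, called charts, each equal to $[-r,r]^2$ in its own orthonormal coordinates, such that every $f\in\mathcal F$ with $\|f-f_*\|\le\varepsilon_1$ satisfies:*

(i) *in each chart, $f=1+\mathbf 1_{\{y<h(x)\}}$ with $|h|\le r/4$, $|h'|\le1/8$, and $|h''|\le C$;*

(ii) *$f=f_*$ outside the union of the central squares $[-r/2,r/2]^2$.*

*Proof.* A circle that is tangent to an edge at $p$ and passes through another point of the edge is a limit of three-point circles. Hence the curvature is at most $1/\rho$, and the two open discs of radius $\rho$ tangent at $p$ lie on opposite sides of the edge.

Let $\gamma,\gamma_*$ be the edges of $f,f_*$. Choose first $r$ and then $\varepsilon_1$ small. Each curve lies within $r/16$ of the other, since otherwise the images would differ on a disc of radius $r/32$. Center the charts at the points of a maximal $r/4$-separated subset of $\gamma_*$, with the $y$-axis along the outer normal.

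Let $p\in\gamma$ lie in a chart, and let the outer normal at $p$ make an angle $\vartheta$ with the $y$-axis. Consider the inner disc of $\gamma$ at $p$ and the outer disc of $\gamma_*$ at the origin. Their centers are at most $\sqrt2r+2\rho\cos(\vartheta/2)$ apart, and their overlap has area at most $\varepsilon_1$. This forces $\vartheta<1/10$.

An upward segment in the chart can therefore cross $\gamma$ only from inside to outside, and hence at most once. The arc of $\gamma$ that passes within $r/16$ of the origin extends to a graph as in (i). Outside the central squares, both edges are at distance more than $r/8$. A disagreement there would fill a disc of that radius, which proves (ii). ■

In particular, every edge has length at most $C$ and meets $O(1/s)$ cells of a grid of side $s\le1$. Fix a grid so fine that the cells meeting either of any two edges have total area at most $\varepsilon_1/2$. We call its cells the *coarse masks*.

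For small $\delta$ and $\eta$, two images that no coarse mask separates agree on the remaining cells, so they are within $\varepsilon_1/2$ of each other. Sorting images by which cells lie inside, lie outside, or meet the edge also gives a finite $\varepsilon_1/2$-net $\mathcal N\subset\mathcal F$.

The next lemma sorts the difference between two edges into levels.

**Lemma 2.2.** *There is a constant $\kappa>0$ with the following property. Let $f_0,f,\tilde f\in\mathcal F$ lie within $\varepsilon_1$ of $f_*$, and suppose that*
$$\|f-\tilde f\|\ge\varepsilon>0,\qquad \|f-f_0\|\le2\varepsilon,\qquad\|\tilde f-f_0\|\le2\varepsilon. \tag{2.3}$$
*Put $z_k=2^k\varepsilon$, where $k\ge0$ ranges over the integers with $z_k\le C$. Then $\kappa\sqrt{z_k}\le r/2$, and in some chart of $f_*$, with edges $h_0,h,\tilde h$, there are disjoint sets $G_k\subset[-r/2,r/2]$ such that*
$$\sum_kz_k|G_k|\ge\kappa\varepsilon, \tag{2.4}$$
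*and, at all points within $\kappa\sqrt{z_k}$ of $G_k$,*
$$|h-\tilde h|\ge\kappa z_k,\qquad|h-h_0|\le3z_k,\qquad|\tilde h-h_0|\le3z_k. \tag{2.5}$$

*Proof.* Choose a chart with $\int_{-r/2}^{r/2}|h-\tilde h|\ge\varepsilon/q$. Put $w=h-h_0$, $\tilde w=\tilde h-h_0$, and
$$\Phi=\varepsilon+|w|+|w'|^2+|\tilde w|+|\tilde w'|^2\le C.$$
The Gagliardo–Nirenberg inequality [18] on $[-r,r]$ states that
$$\|w'\|_2^2\le C\|w\|_1(\|w''\|_\infty+\|w\|_1).$$
Hence $\int\Phi\le C_1\varepsilon$. Let $G$ be the subset of $[-r/2,r/2]$ on which $|h-\tilde h|\ge\Phi/(2qC_1)$. Then $\int_G|h-\tilde h|\ge\varepsilon/(2q)$.

Set $G_k=G\cap\{z_k\le\Phi<2z_k\}$. Since $|h-\tilde h|\le\Phi$, inequality (2.4) holds for $\kappa\le1/(4q)$. By Taylor's formula, $w$ and $\tilde w$ change by at most $C\kappa z_k$ within distance $\kappa\sqrt{z_k}$ of a point of $G_k$. This gives (2.5) for small $\kappa$. ■

**2.3. Test images.** Fix a smooth convex domain, with closure in the interior of $D$, that lies below the $x$-axis and contains $(-\frac14,\frac54)\times(-1,0)$. Replace the part $[0,1]\times\{0\}$ of its boundary by the graph of any $h\in C_c^2(0,1)$ with $|h''|\le1$.

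On these curves, three nearby points lie on a graph with bounded second derivative, and other triples cannot lie on a small circle. Hence there is an absolute $\rho_0>0$ such that all the resulting images belong to $\mathcal F$ whenever $\rho\le\rho_0$.

Fix $\phi\in C_c^\infty(0,1)$ with $|\phi''|\le\frac12$, $0\le\phi\le\phi_0$, and $\phi=\phi_0>0$ on $[\frac13,\frac23]$. For $0\le i<m$ put
$$\phi_{m,i}(x)=m^{-2}\phi(mx-i).$$
The *bump* $P_i$ is the region under $\phi_{m,i}$, and its area is $a=m^{-3}\int\phi$. For $\sigma\in[-1,1]^m$, let $f_\sigma$ be the image with $h=\sum_i\sigma_i\phi_{m,i}$. Then
$$\|f_\sigma-f_{\sigma'}\|=a\sum_i|\sigma_i-\sigma_i'|. \tag{2.6}$$
Hoeffding's inequality gives, for $\Sigma\subset\{0,1\}^m$,
$$\#\Sigma\le2^me^{-m/8}\quad\text{if $\Sigma$ has Hamming diameter at most } m/4. \tag{2.7}$$

## 3. Reconstruction of cartoon images from exact readings

**Theorem 3.1.** *Let $\varepsilon$ be small, and put $\tau=\delta+\eta$.*

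(i) *If $\tau=0$, then*
$$N^{\rm ad}(\varepsilon)=\tfrac12\log_2(1/\varepsilon)+O(1),\qquad N^{\rm non}(\varepsilon)\asymp\varepsilon^{-1/2}.$$

(ii) *If $0<\tau\le\varepsilon^4$, then*
$$N^{\rm ad}(\varepsilon)\asymp\log(1/\varepsilon)+\frac{\varepsilon^{-1/2}}{\log(1/\tau)}.$$

*Remark.* Part (i) says that the optimal errors from $n$ masks are of order $4^{-n}$ and $n^{-2}$. Part (ii) gives the price of the exponential rate: logarithmically many masks suffice only if each reading has at least of order $\varepsilon^{-1/2}/\log(1/\varepsilon)$ accurate bits.

The plan of selecting a color by bisection and then reading a whole label at once comes from [16]; see [8] for a version with translated grids. The new step is to select the color with linear measurements of the image.

**Probes and dots.** The coarse masks give an image $f_*$ within $\varepsilon_1/2$ of the unknown $f$, and we work in its charts. Let $m=2^J\asymp\varepsilon^{-1/2}$. In each chart, the *probes* are the lines $x=x_i=-r/2+ir/m$ for $0\le i\le m$. Let $K$ be the least power of two with $K\ge2q(m+1)$, and put $\Delta=1/(Km^2)$.

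Place discs of radius $\Delta/8$ at the points $(x_i,\nu\Delta)$, where $\nu\in\mathbb Z$ and $|\nu\Delta|\le r/2$. Each disc meets no other disc of its own chart and at most one disc of any other chart. Selecting cells greedily from a grid of side $c\Delta$, we obtain disjoint squares, one in each disc. We call them *dots*. They have a common area $\alpha\asymp\Delta^2\asymp\varepsilon^3$.

On a given probe, let $\beta_\nu$ be the fraction of dot $\nu$ that lies in $\Omega$. Since $|h'|\le1/8$, the edge meets at most one disc of the probe. Hence $(\beta_\nu)$ has the form $1,\dots,1,\beta,0,\dots,0$ with $0\le\beta\le1$.

Group the dots into triples $(3k-1,3k,3k+1)$. Give each triple the *color* $k\bmod K$ and the *drop* $\beta_{3k-1}-\beta_{3k+1}$. The drops on a probe are nonnegative and sum to at most one. Moreover,
$$0<\beta_{3k}<1\quad\Longrightarrow\quad\beta_{3k-1}-\beta_{3k+1}=1. \tag{3.1}$$

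For a set $\Gamma$ of colors, let $Z(\Gamma)$ be the sum, over all probes, of the drops with color in $\Gamma$. Let the mask $g_\Gamma$ consist of the lower dots of those triples and the upper dots of all other triples. Then
$$\alpha Z(\Gamma)=\langle f,g_\Gamma\rangle-\langle f,g_\emptyset\rangle. \tag{3.2}$$

**Probing algorithm.**

1. Read the coarse masks, construct the dots, and read $g_\emptyset$.
2. Let $\Gamma$ be the set of all colors. Until one color remains, do the following:
   - Choose a half $\Gamma'$ of $\Gamma$, and measure $Z(\Gamma')$ by (3.2).
   - Keep $\Gamma'$ if the result is at most $\#\Gamma'/2$. Otherwise keep the other half.
3. Read the middle dots of the remaining color, $s$ at a time. The mask for a batch contains a part of area $2^{-l}\alpha$ of its $l$th dot.

*Proof of Theorem 3.1: upper bounds.* Each reading errs by at most $32\tau$. Thus (3.2) gives $Z(\Gamma')$ with error at most
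$$64\tau/\alpha\le C\tau^{1/4}\le C\varepsilon.$$
Initially $Z(\Gamma)\le q(m+1)\le\#\Gamma/2$. Each bisection preserves this inequality up to one further measurement error. The last color therefore has $Z\le\frac12+C\varepsilon\log K<1$. By (3.1), all its middle dots have $\beta\in\{0,1\}$.

In step 3, different patterns of $s$ bits give inner products at least $2^{-s}\alpha$ apart. The pattern can be decoded for every $s$ if $\tau=0$, and for $s=\lfloor\frac15\log_2(1/\tau)\rfloor$ otherwise. Each bit tells, up to $\Delta$, on which side of its dot the edge lies. Consecutive middle dots of one color are $3m^{-2}$ apart.

If $\tau=0$, we read all these dots with one mask. This determines every $h(x_i)$ within $5m^{-2}$. By linear interpolation it determines $h$ within $Cm^{-2}$ on $[-r/2,r/2]$. By Lemma 2.1(ii), the error is at most $Cm^{-2}\le\varepsilon$ for a suitable $m$. The number of masks is $\log_2K+O(1)$, as claimed.

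If $\tau>0$, we perform step 3 from coarse to fine. At stage $j\le J$, use $2^j+1$ equally spaced probes per chart and every $4^{J-j}$th middle dot of the selected color. Start at a constant $j$ with $3\cdot4^{-j}\le r/8$.

The bits of stage $j$ locate $h$ within $5\cdot4^{-j}$ on these probes, and hence within $C4^{-j}$ between them. At the next stage, only $O(1)$ bits per probe are therefore unknown. Step 3 costs
$$\sum_{j\le J}(1+C2^j/s)\le C(\log m+m/s)$$
masks, which gives the upper bound in (ii).

For the nonadaptive bound, use the coarse masks together with a partition of every chart of every $f_*\in\mathcal N$ into $O(\varepsilon^{-1/2})$ vertical strips of width at most $\kappa\sqrt\varepsilon$. Suppose that $\varepsilon<\|f-\tilde f\|\le\varepsilon_1/2$. Apply Lemma 2.2 with $f_0=f$ and with $\|f-\tilde f\|$ in place of $\varepsilon$. It gives a strip on which $h-\tilde h$ has no zero, and that strip separates the two images.

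*Lower bounds.* We use the following theorem of Ullrich [20, Theorem 1]. If $2^n\le d$, then any $n$ adaptively chosen continuous real functions on the unit sphere of $\mathbb R^d$ give identical readings at some pair of antipodal points. For nonadaptive functions, the Borsuk–Ulam theorem gives the same conclusion when $n<d$.

Put $m=2d$, and identify $\mathbb R^d$ with the polynomials $p$ of degree less than $d$. A nonzero $p$ is nonzero at more than $d$ of the points $0,\dots,m-1$. By compactness, there is $b>0$ such that every unit vector $p$ has $|p(i)|\ge b$ for at least $d$ of them.

Let $\sigma_i(p)$ be $p(i)/b$ truncated to $[-1,1]$. The map $\sigma$ is odd, and $\langle f_{\sigma(p)},g\rangle$ is continuous in $p$ for every mask. Hence for some $p$, the images $f_{\sigma(p)}$ and $f_{-\sigma(p)}$ give the same exact readings. By (2.6), their distance is at least $2da\ge cd^{-2}$. Taking $d=2^n$ or $d=n+1$ proves the lower bounds in (i). It also gives the logarithmic term in (ii), since exact readings are always admissible.

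For the other term in (ii), note that $\langle f,g\rangle\in[\|g\|,2\|g\|]$ and that the tolerance in (2.1) is at least $\tau\|g\|/16$. The readings of each mask may thus be rounded to at most $17/\tau$ values. Choose $m\asymp\varepsilon^{-1/2}$ with $ma\ge8\varepsilon$.

If an algorithm has error at most $\varepsilon$, the vectors $\sigma\in\{0,1\}^m$ that produce a given sequence of rounded readings form a set of diameter at most $m/4$. By (2.7), $(17/\tau)^n\ge e^{m/8}$. ■

## 4. The influence of DMD accuracy

Define
$$A=\frac{\delta^2}{\varepsilon^{5/2}}+\frac{\delta\eta}{\varepsilon^{3/2}},\qquad B=\frac{\delta^2}{\varepsilon^{5/2}}+\frac{\delta\eta^{1/5}}{\varepsilon^{3/2}}. \tag{4.1}$$

**Theorem 4.1.** *If $\varepsilon$, $\eta$, and $\delta/\varepsilon$ are small, then*
$$ce^{cA}\le N^{\rm ad}(\varepsilon)\le C\varepsilon^{-1/2}e^{CA},\qquad ce^{cB}\le N^{\rm non}(\varepsilon)\le C\varepsilon^{-5/2}e^{CB}.$$

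*Remark.* An absolute error favors masks that cover a long part of the edge. A relative error favors masks of small area. A mask meets both demands only if it follows the edge closely. An adaptive algorithm learns where to put such a mask, whereas a nonadaptive algorithm must provide for every possible course of the edge. If either $\delta$ or $\eta$ vanishes, then $A=B$.

Let $E_n^{\rm ad}$ and $E_n^{\rm non}$ be the optimal errors from $n$ masks.

**Corollary 4.2.** *Let $\delta>0$ and $\eta\ge0$ be small. Uniformly for $n\ge\delta^{-3}$,*
$$E_n^{\rm ad}\asymp\delta+\Big(\frac{\delta^2}{\log n}\Big)^{2/5}+\Big(\frac{\delta\eta}{\log n}\Big)^{2/3},$$
$$E_n^{\rm non}\asymp\delta+\Big(\frac{\delta^2}{\log n}\Big)^{2/5}+\Big(\frac{\delta\eta^{1/5}}{\log n}\Big)^{2/3}.$$

*Proof.* Let $\varepsilon$ be a large constant multiple of the relevant right side. In Theorem 4.1, the prefactor is then at most $n^{5/6}$ and the exponential is at most $n^{1/6}$. This proves the upper bounds.

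No mask distinguishes two test images at distance $\delta$, so both errors are at least $\delta/2$. Now let $\varepsilon$ be a small constant multiple of the sum of the last two terms. Either $\varepsilon\le C\delta$, which is already covered, or Theorem 4.1 shows that $n$ masks do not suffice. ■

**Corollary 4.3.** *If $\delta=\varepsilon^{5/4}$, $\eta=\varepsilon^{1/4}$, and $\varepsilon$ is small, then*
$$N^{\rm ad}(\varepsilon)\le C\varepsilon^{-1/2},\qquad\log N^{\rm non}(\varepsilon)\asymp\varepsilon^{-1/5}.$$
*The exponent $1/5$ is optimal in the sense that, throughout the range of Theorem 4.1,*
$$\log N^{\rm non}\le C\log N^{\rm ad}+C\varepsilon^{-1/5}(\log N^{\rm ad})^{3/5}.$$

*Proof.* For the stated parameters, $A=2$ and $B=1+\varepsilon^{-1/5}$. In general,
$$\delta\eta^{1/5}\varepsilon^{-3/2}=(\delta\eta\varepsilon^{-3/2})^{1/5}(\delta^2\varepsilon^{-5/2})^{2/5}\varepsilon^{-1/5}\le A^{3/5}\varepsilon^{-1/5}.$$
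Also $1+A\le C\log N^{\rm ad}$, by Theorems 3.1 and 4.1. ■

**4.1. Lower bounds.** Choose $m\asymp\varepsilon^{-1/2}$ with $ma>6\varepsilon$. Then $a\asymp\varepsilon^{3/2}$ and $ma^2\asymp\varepsilon^{5/2}$.

*Adaptive masks.* As is usual in statistical query lower bounds [13], we answer every query by its mean over a random image. Let $\sigma$ be uniform in $\{0,1\}^m$. For a mask $g$, put $g_i=\int_{P_i}g$ and $T=\delta+\eta\|g\|$. Then
$$\langle f_\sigma,g\rangle-\mathbb E\langle f_\sigma,g\rangle=\sum_i(\sigma_i-\tfrac12)g_i.$$
If this sum has modulus at most $T$, the mean is admissible for both $f_\sigma$ and $f_{1-\sigma}$. By Hoeffding's inequality, this fails with probability at most
$$2\exp\Big(-2T^2\Big/\sum_ig_i^2\Big). \tag{4.2}$$

We have $\sum g_i^2\le\min(ma^2,a\|g\|)$ and $T^2\ge\max(\delta^2,4\delta\eta\|g\|)$. Thus (4.2) is at most $2e^{-cA}$.

The answers do not depend on $\sigma$, so they determine a fixed sequence of $n$ masks. If $2ne^{-cA}<1$, some pair $f_\sigma,f_{1-\sigma}$ is consistent with all of them. Its distance is $ma>2\varepsilon$. Hence $N^{\rm ad}\ge\frac12e^{cA}$.

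*Nonadaptive masks.* We now hide the bumps on a random coarser curve. We may assume $\delta,\eta>0$. Put $p=3\lceil\eta^{-2/5}\rceil$.

If $p>m$, then $\eta^{1/5}\le C\varepsilon^{1/4}$, so $B\le C(1+A)$ and the adaptive bound suffices. Otherwise decrease $m$ by at most a factor of two so that $m=kp$ for an integer $k$. Consider the edge
$$h=\sum_{j=0}^{k-1}U_j\phi_{k,j}+\sum_{i\in I}\sigma_i\phi_{m,i}.$$
Here the $U_j$ are uniform in $[0,1]$, the $\sigma_i$ are uniform in $\{0,1\}$, and all are independent. The set $I$ indexes the $m/3$ fine intervals in the middle thirds of the coarse intervals. Since $|h''|\le1$, this is a test image.

In the $j$th middle third, the bumps are translated upward by $U_j\phi_0k^{-2}$. Fix a mask $g$, and now let $g_i$ be its integral over the translated bump. The bumps have height at most $\phi_0m^{-2}$, so each point of $D$ is covered with probability at most $p^{-2}$. Thus $X=a^{-1}\sum_{i\in I}g_i$ satisfies
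$$\mathbb EX\le\|g\|/(ap^2).$$

The variable $X$ is a sum of $k$ independent variables in $[0,p]$, so $\mathbb Ee^{X/p}\le e^{2\mathbb EX/p}$. Put $t=\delta/a$ and $\ell=t\eta^{1/5}$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$\sum_{i\in I}g_i^2\le a^2X\le2a\|g\|p^{-2}+a^2p\ell.$$
For such $U$,
$$\frac{2T^2}{\sum g_i^2}\ge\min\Big(2t\eta p^2,\frac{t^2}{p\ell}\Big)\ge\frac\ell6.$$

Apply (4.2) conditionally on $U$. Except with probability $3e^{-\ell/6}$, the images with parameters $(U,\sigma)$ and $(U,1-\sigma)$ have a common admissible reading of $g$. Their distance is $ma/3>2\varepsilon$.

A union bound over the fixed masks gives $N^{\rm non}\ge\frac13e^{\ell/6}$. Since $B\le C(A+\ell)$ and $N^{\rm non}\ge N^{\rm ad}$, both lower bounds of Theorem 4.1 are proved. ■

**4.2. Separating masks.** We begin with a discrete statement. Its proof uses the following net theorem [4]. For a finitely supported probability measure on $\mathbb R^W$ and $0<\omega<1$, some set of at most $CW\omega^{-1}\log(2/\omega)$ support points meets every half-space of measure at least $\omega$.

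**Lemma 4.4.** *Let $K\in\mathbb N$, $0<\theta\le1$, $0<\xi\le\frac14$, and $0<t\le\theta K/40$. There is a family $\mathcal S$ of subsets of $\{1,\dots,K\}$, each contained in an interval of at most $1+Ct(1/\xi+1/\theta)$ integers, with*
$$\#\mathcal S\le CK\exp\Big(\frac{Ct^2}{\theta K}+\frac{Ct\xi}{\theta}\log\frac2\theta\Big) \tag{4.3}$$
*and the following property. If $v\in\mathbb R^K$ has at least $\theta K$ entries $v_i\ge1$, then some $S\in\mathcal S$ satisfies $|\sum_{i\in S}v_i|>t+\xi\,\#S$.*

*Proof.* If $t\le\frac12$, take the singletons. Assume $t>\frac12$, and call $i$ *good* if $v_i\ge1$. For an integer $W\le K$, cover $\{1,\dots,K\}$ by at most $2K/W$ intervals of $W$ integers. One of them contains at least $\theta W/2$ good indices.

*Case 1: $\xi\ge\theta/40$.* Put $p=\lceil2t\rceil\le4t$ and $W=\lceil2p/\theta\rceil\le K$. Take all $p$-element subsets of the covering intervals. Their number is at most $2K(3e/\theta)^{4t}$, which satisfies (4.3). One of them consists of good indices, and its sum is at least $p>t+\xi p$.

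*Case 2: $\xi<\theta/40$.* Put
$$W=\min(K,\lceil t/\xi\rceil),\qquad p=\lceil\theta W/2\rceil,\qquad\ell=\lceil400t^2/p\rceil.$$
Then $\xi W\le2t$, $p\ge20t$, and $\ell\le p$. On an interval with at least $p$ good indices, take independent uniform signs $s_i$. We use a grouping argument in the manner of Montgomery-Smith [17].

Form $\ell$ disjoint groups, each with at least $p/(2\ell)$ good indices. The sum $X=\sum s_iv_i$ over a group is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X\ge\frac12\sqrt{p/(2\ell)}$ with probability at least $3/32$. The remaining terms of the interval have a nonnegative sum with probability at least $\frac12$. Therefore
$$\sum_i s_iv_i\ge\sqrt{p\ell/8}>6t$$
with probability at least $\frac12(3/32)^\ell$.

By the net theorem, each interval has a list of at most $CWe^{C\ell}$ sign vectors that contains, for every such $v$, one with $\sum s_iv_i>6t$. For each listed vector, put the sets $\{s_i=1\}$ and $\{s_i=-1\}$ into $\mathcal S$. One of the two has $|\sum_Sv_i|>3t\ge t+\xi W$. Finally,
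$$\ell\le1+\frac{Ct^2}{\theta K}+\frac{Ct\xi}\theta,$$
which gives (4.3). ■

We also use the classical discretization of smooth functions [14]. Given $0<\zeta<r$, round an edge from Lemma 2.1 to multiples of $\zeta$ at fixed equally spaced nodes with spacing $\asymp\sqrt\zeta$, and interpolate linearly. For a suitable spacing, this gives a family $\mathcal U_\zeta$ that approximates every edge uniformly within $\zeta$. For $\zeta\ge r$, let $\mathcal U_\zeta=\{0\}$.

Two consecutive rounded values leave $O(1)$ choices for the next. Hence the number of restrictions of $\mathcal U_\zeta$ to an interval of length $L$ is at most
$$C(1+\zeta^{-2})\exp(CL/\sqrt\zeta). \tag{4.4}$$

**Lemma 4.5.** *Fix $f_*\in\mathcal F$ and $\varepsilon\le\varepsilon_1/2$, and let $\eta$ and $\delta/\varepsilon$ be small. Consider the triples $f_0,f,\tilde f$ of Lemma 2.2.*

(a) *For each $f_0$, a family of at most $C\varepsilon^{-1/2}e^{CA}$ binary masks separates all the corresponding pairs $f,\tilde f$.*

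(b) *One family of at most $C\varepsilon^{-5/2}e^{CB}$ binary masks does so for all $f_0$ simultaneously.*

*Proof.* By increasing them slightly, we may assume $\delta,\eta>0$. We construct masks in every chart and analyze the chart supplied by Lemma 2.2. Put $\Lambda=(c_1\varepsilon/\delta)^4$, where $c_1$ is fixed below. Call a level $k$ *high* if $2^k>\Lambda$, and *low* otherwise.

*High levels.* Put $\zeta=\kappa\Lambda\varepsilon/8$. Include the parts of the chart of the form
$$\{\tilde u(x)+\zeta<y<u(x)-\zeta\},\qquad u,\tilde u\in\mathcal U_\zeta.$$
Since $\zeta^{-1/2}\asymp\delta^2\varepsilon^{-5/2}$, there are at most $Ce^{CA}$ of them, by (4.4). If $u,\tilde u$ approximate $h,\tilde h$, then $f-\tilde f=1$ on this set, and its area is at least $\int(h-\tilde h-4\zeta)_+$.

On a high set $G_k$ we have $|h-\tilde h|-4\zeta\ge\kappa z_k/2$. Suppose that the high levels contribute at least $\kappa\varepsilon/2$ to (2.4). After exchanging $f$ and $\tilde f$ if necessary, we obtain a mask with
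$$\langle f-\tilde f,g\rangle=\|g\|\ge\kappa^2\varepsilon/8.$$
It satisfies (2.2).

*Low levels.* In the remaining case, since $\sum_k2^{-k/4}<\infty$, some low level has $|G_k|\ge c2^{-5k/4}$. We construct masks for every low level, and show that those for this $k$ separate the pair.

Put $z=z_k$. Divide $[-r/2,r/2]$ into $K=\lceil r/(\kappa\sqrt z)\rceil$ intervals $I_i$ of equal length $b\asymp\sqrt z$. On each interval that meets $G_k$, the inequalities (2.5) hold and $h-\tilde h$ has one sign. After exchanging the images if necessary, that sign is positive on at least $\theta K$ intervals, where $\theta=c2^{-5k/4}$.

In case (a), put $\mu=1$ and $u=h_0$. In case (b), put $\mu=\eta^{-4/5}$ and let $u$ range over $\mathcal U_{\mu z}$. Define the cells
$$Q_i(u)=\{(x,y)\in I_i\times[-r,r]:\ |y-u(x)|\le4\mu z\},$$
each of area at most $8\mu zb$. Apply Lemma 4.4 with
$$t=\frac{2\delta}{\kappa zb}\asymp2^{-3k/2}\frac{\delta}{\varepsilon^{3/2}},\qquad\xi=\frac{32\mu\eta}\kappa.$$
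Its hypotheses hold, because $\mu\eta\le\eta^{1/5}$ is small and
$$\frac t{\theta K}\le C\frac\delta\varepsilon2^{k/4}\le Cc_1\le\frac1{40}$$
for a suitable constant $c_1$. Include all masks $\bigcup_{i\in S}Q_i(u)$ with $S\in\mathcal S$.

To check separation, choose $u$ with $|u-h_0|\le\mu z$, and set
$$v_i=\frac1{\kappa zb}\int_{Q_i(u)}(f-\tilde f).$$
On the $\theta K$ intervals found above, both graphs lie in the cell, so $v_i\ge1$. The conclusion of Lemma 4.4, multiplied by $\kappa zb$, gives (2.2).

It remains to count the masks. The exponent in (4.3) is at most
$$C2^{-5k/4}\frac{\delta^2}{\varepsilon^{5/2}}+C(k+1)2^{-k/4}\frac{\delta\mu\eta}{\varepsilon^{3/2}}.$$
This is at most $CA$ in case (a) and at most $CB$ in case (b). Thus level $k$ contributes at most $Cz^{-1/2}e^{CA}$ masks in case (a).

In case (b), the mask for a given $S$ depends only on the restriction of $u$ to $W\le1+Ct(1/\xi+1/\theta)$ consecutive intervals. By (4.4), there are at most $Cz^{-2}e^{CW/\sqrt\mu}$ such restrictions, and
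$$W/\sqrt\mu\le1+Ct\eta^{1/5}+Ct\eta^{2/5}/\theta\le1+CB.$$
So level $k$ contributes at most $Cz^{-5/2}e^{CB}$ masks. Summing over levels and charts proves both statements. ■

**4.3. The acquisition algorithms.** Let $\varepsilon'$ run through $\varepsilon_1/4,\varepsilon_1/8,\dots$, ending at the first value that is at most $\varepsilon$.

**Refinement algorithm.**

1. Read the coarse masks.
2. For each $\varepsilon'$ in turn, do the following:
   - Choose $f_0\in\mathcal F$ consistent with all readings so far.
   - Read the masks of Lemma 4.5(a) for the accuracy $\varepsilon'$, with $f_*=f_0$.
3. Output any consistent image.

*Proof of Theorem 4.1.* The lower bounds were proved in section 4.1. Before the stage with parameter $\varepsilon'$, the consistent images form a set of diameter at most $2\varepsilon'$. Any two of them at distance at least $\varepsilon'$ satisfy (2.3), so the stage separates them. The diameter thus drops to at most $\varepsilon'$. The costs of the stages sum to at most $C\varepsilon^{-1/2}e^{CA}$.

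For the nonadaptive algorithm, read the coarse masks and the masks of Lemma 4.5(b) for every $\varepsilon'$ and every $f_*\in\mathcal N$. Their number is at most $C\varepsilon^{-5/2}e^{CB}$.

A pair at distance more than $\varepsilon_1/2$ is separated by a coarse mask. Any other pair at distance more than $\varepsilon$ has $\varepsilon'<\|f-\tilde f\|\le2\varepsilon'$ for some $\varepsilon'$. Lemma 4.5(b) applies to it with $f_0=f$ and an element $f_*\in\mathcal N$ within $\varepsilon_1/2$ of $f$. ■

## 5. Direct sampling from dictionaries

In [3], a transform coefficient is acquired by measuring the positive and negative parts of its atom. We call a family of masks $\mathcal D=\bigcup_{j\ge0}\mathcal D_j$ a *local dictionary* if there is a constant $C_0$ such that:

- each $g\in\mathcal D_j$ has support of diameter at most $C_02^{-j}$ and satisfies $\|g\|\ge4^{-j}/C_0$;
- each disc of radius $2^{-j}$ meets the supports of at most $C_0$ masks of $\mathcal D_j$.

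This covers the positive and negative parts, scaled to height one, of any system of bounded compactly supported wavelets and scaling functions. One may add block cosines on dyadic blocks with a bounded number of frequencies per block. In this section, constants may also depend on $C_0$.

**Theorem 5.1.** *Let $\delta>0$ and $\eta\ge0$ be small. Every algorithm that uses only masks from a local dictionary, however many, has error at least*
$$c\big(\delta^{2/3}+\sqrt{\delta\eta}\big).$$
*For the Haar masks, a nonadaptive algorithm attains this order.*

*Remark.* By Corollary 4.2, $\lceil\delta^{-3}\rceil$ nonadaptive masks give error $O(\delta^{4/5}+\delta^{2/3}\eta^{2/15})$. This is of smaller order as $\delta,\eta\to0$. It is a worst-case form of the multiplex advantage in optics [10]: one mask can collect the signal from many places along the edge.

*Proof.* Compare the test images with $h=0$ and $h=\lambda\phi$, where $\lambda=c\sqrt{\delta\eta}$. For $g\in\mathcal D_j$, their inner products differ by at most
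$$C\lambda2^{-j}\le\delta+\eta4^{-j}/C_0\le\delta+\eta\|g\|.$$
This gives the second term.

For the first term, let $T$ be a large constant, and let $m$ be the least integer with $Ta\le\delta$. Then $ma\asymp\delta^{2/3}$. A mask in $\mathcal D_j$ meets at most $C_1\max(1,m2^{-j})$ bumps. Take $T\ge C_1$ and put $M=C_1m/T$.

As $\sigma$ ranges over $\{0,1\}^m$, the inner products at the levels with $2^j\ge M$ vary by at most $\delta$. At a level with $2^j<M$, at most $C2^j$ masks meet the bumps. The range of each of their inner products can be divided into at most $2M2^{-j}$ intervals of length at most $\delta$. These divisions split $\{0,1\}^m$ into at most
$$\prod_{2^j<M}(2M2^{-j})^{C2^j}\le e^{CM}<e^{m/8}$$
classes, if $T$ is large enough. By (2.6) and (2.7), some class contains two images at distance more than $ma/4$. They have a common admissible reading for every mask in $\mathcal D$, which proves the lower bound.

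For the upper bound, choose a dyadic $s\asymp\min(\delta^{1/3},\sqrt{\delta/\eta})$, with $s\asymp\delta^{1/3}$ if $\eta=0$. Read the dyadic $s\times2s$ rectangles that tile $D$. They are the positive and negative parts of one subband of Haar wavelets.

Suppose that no tile separates $f$ and $\tilde f$. Since $2s^2>2\delta+8\eta s^2$, the images agree outside the $O(1/s)$ tiles that meet their edges. In particular, $\varepsilon:=\|f-\tilde f\|\le Cs\le\varepsilon_1$.

If $\kappa\sqrt\varepsilon<3s$, then $\varepsilon\le Cs^2$. Otherwise apply Lemma 2.2 with $f_*=f_0=f$. The region between the two graphs over $\bigcup_kG_k$ has area at least $\kappa^2\varepsilon$. By (2.5), $f-\tilde f$ does not change sign on any tile that meets this region. Summing over the tiles gives
$$\kappa^2\varepsilon\le Cs^{-1}(\delta+\eta s^2).$$
In both cases, $\varepsilon\le C(s^2+\delta/s+\eta s)\le C(\delta^{2/3}+\sqrt{\delta\eta})$. ■

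## 6. Conclusions

On the cartoon class considered here, exact readings allow the error $1/n$ of adaptive Haar sampling to be improved to order $4^{-n}$, and no further. With inexact readings, adaptivity can reduce the number of masks from $\exp(\Theta(\varepsilon^{-1/5}))$ to $O(\varepsilon^{-1/2})$. This gain uses long thin masks that follow the edge. At the same accuracy of the device, no number of direct wavelet measurements reaches error $\varepsilon$.

The results concern deterministic algorithms, adversarial errors, known gray levels, and masks of unrestricted resolution. We have not determined the optimal polynomial prefactors in Theorem 4.1, and we make no claim about the computational cost of the refinement algorithm.

## REFERENCES

[1] E. Aamari and A. Knop, *Adversarial manifold estimation*, arXiv:2011.04259.

[2] E. Arias-Castro, E. Candès, and M. Davenport, *On the fundamental limits of adaptive sensing*, IEEE Trans. Inform. Theory, 59 (2013), pp. 472–481.

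[3] A. Averbuch, S. Dekel, and S. Deutsch, *Adaptive compressed image sensing using dictionaries*, SIAM J. Imaging Sci., 5 (2012), pp. 57–89.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM, 36 (1989), pp. 929–965.

[5] R. Castro and R. Nowak, *Minimax bounds for active learning*, IEEE Trans. Inform. Theory, 54 (2008), pp. 2339–2353.

[6] Y. Dagan and V. Feldman, *Interaction is necessary for distributed learning with privacy or communication constraints*, in Proceedings of STOC, 2020; arXiv:1911.04014.

[7] M. Duarte, M. Davenport, D. Takhar, J. Laska, T. Sun, K. Kelly, and R. Baraniuk, *Single-pixel imaging via compressive sampling*, IEEE Signal Processing Mag., 25 (2008), pp. 83–91.

[8] A. Gao and W. Gao, *Recovering smooth signals from noisy adaptive measurements*, arXiv:2612.22873, 2026.

[9] O. Gonzalez and J. Maddocks, *Global curvature, thickness, and the ideal shapes of knots*, Proc. Natl. Acad. Sci. USA, 96 (1999), pp. 4769–4773.

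[10] M. Harwit and N. J. A. Sloane, *Hadamard Transform Optics*, Academic Press, New York, 1979.

[11] P. Indyk, E. Price, and D. Woodruff, *On the power of adaptivity in sparse recovery*, in Proceedings of FOCS, 2011; arXiv:1110.3850.

[12] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, *What can we learn privately?*, SIAM J. Comput., 40 (2011), pp. 793–826.

[13] M. Kearns, *Efficient noise-tolerant learning from statistical queries*, J. ACM, 45 (1998), pp. 983–1006.

[14] A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk, 14 (1959), no. 2, pp. 3–86.

[15] D. Krieg, E. Novak, L. Plaskota, and M. Ullrich, *Noisy nonlinear information and entropy numbers*, J. Fourier Anal. Appl., 32 (2026), article 36.

[16] D. Krieg, E. Novak, and M. Ullrich, *How many continuous measurements are needed to learn a vector?*, Proc. Amer. Math. Soc., 155 (2027), pp. 673–684.

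[17] S. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc., 109 (1990), pp. 517–522.

[18] L. Nirenberg, *On elliptic partial differential equations*, Ann. Scuola Norm. Sup. Pisa (3), 13 (1959), pp. 115–162.

[19] E. Novak, *On the power of adaption*, J. Complexity, 12 (1996), pp. 199–237.

[20] M. Ullrich, *A Borsuk–Ulam theorem for adaptive continuous measurements*, arXiv:2610.33781, 2026.

[21] Y. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist., 13 (1985), pp. 768–774. (The high-level masks in Lemma 4.5 are a variant of the comparison sets used there.)
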